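# The Critical Learning Rate of the Prediction Head in Non-contrastive Self-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-contrastive methods such as BYOL and SimSiam avoid collapsed global optima by training a prediction head. Wen and Li explained this for two neurons and two linear features, with noise orthogonal to the features and a head slower than the encoder. They left open the cases of equal learning rates and of nonlinear features. Behind these lies a basic question: how fast must the head be trained?

We answer it for the identity-initialized head on Gaussian views that share nonlinear features. Let $d$ be the dimension and $p\ge3$ the information exponent of the activation. The ratio of the two learning rates has a **sharp threshold at $d^{1-p/2}$**. Below it, neurons choose features independently and collapse onto the strong ones. Above it, up to a ratio of almost $d$, $m$ neurons learn $\min(m,k)$ distinct features out of $k$. This range includes equal learning rates. We also determine which neuron learns each feature, how long this takes, and how high the head rises before it falls back to the identity. A small rescaling of the loss extends the guarantee to polynomially many features, with one neuron per feature.

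## 1 Introduction

Non-contrastive learning [9, 5] trains an encoder to give similar outputs on two views of the same sample. Nothing in the loss asks different neurons to compute different things. Training nevertheless finds diverse representations when one branch carries a trainable *prediction head* and the other is detached from the gradient. Experiments show that the learning rate of this head matters [9, 5, 16].

Wen and Li [18] found that a very simple head is enough: a matrix initialized at the identity, with only its off-diagonal entries trained. These entries rise and then fall. They proved that two neurons with this head learn both a strong and a weak feature, through a *substitution effect* followed by an *acceleration effect*. Their proof needs noise that avoids the feature subspace, and a head learning rate $\eta_E$ polylogarithmically smaller than the encoder's rate $\eta$. They conjectured that $\eta_E=\eta$ would work if the noise spanned the feature subspace. They also asked whether such methods can learn nonlinear features better than kernels.

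> **Our question.** How fast must the prediction head be trained, relative to the encoder, for a nonlinear network to learn a different feature in each neuron?

**Our contributions.** We study the same head, with batch normalization and stop-gradient. Each view is an isotropic Gaussian, and the views depend on each other through $k$ nonlinear features. Write $\kappa=\eta_E/\eta$ and $\kappa_c=d^{1-p/2}$.

- If $\kappa_c\ll\kappa\ll d$, training from random initialization learns $\min(m,k)$ distinct features (Theorem 4.1).
- If $\kappa\ll\kappa_c$, the neurons learn the same features as with a frozen head. Under feature imbalance this is dimensional collapse (Theorem 4.2). For fixed $m,k$ and inverse-polylogarithmic feature strengths, the two regimes meet up to polylogarithmic factors.
- The head rises to height $H=(\kappa/\kappa_c)^{1/3}$, and each row falls back once its neuron has learned a feature. Every feature after the first is learned $H$ times more *slowly* than the first. So the head can prevent collapse without accelerating anything.
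- Rescaling each term of the loss by a detached standard deviation removes this slowdown. The guarantee then covers $d^{\Omega(1)}$ features with polynomial imbalance.

> **The mechanism.** Once a feature is learned, an approximate conservation law ties every other neuron's overlap with it to one entry of the head. To learn the feature again, a neuron would need this entry to reach size $H^3$. Normalization lets it reach only size $H$ in the time needed to find a new feature. The threshold is $H=1$.

### 1.1 Comparison to Similar Studies

**The identity-initialized head.** The head, the substitution effect and the rise-and-fall pattern come from [18], which is the closest earlier work. Our result gives the conclusion of their conjecture, for many neurons, in a model with noise in every direction. It is not their literal model. Our neurons have unit norm, and our cubic activation is proportional to $z^3-3z$ rather than $z^3$.

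**Linear encoders and optimal heads.** Most dynamical analyses use a linear encoder [16, 17, 3, 10, 12, 6], a head that is optimal at every instant [2], or both [15]. Arbel, Terver and Ponce [2] allow arbitrary square-integrable encoders and classify the stable equilibria, which include collapsed ones. De Melo Costa et al. [6] give a local criterion for escaping the zero solution. We follow the joint training of a finite nonlinear network from start to finish. To our knowledge, no threshold for the head's learning rate was known in such a setting.

**Supervised feature learning.** Our data model is a two-view analogue of the additive model of Ren, Nichani, Wu and Lee [13]. There, a learned feature is subtracted from the labels, as in tensor deflation [8]. Here there are no labels, and a second copy of the strongest feature lowers the loss as much as the first. We borrow from [13] the comparison with a greedy selection on the initial overlaps.

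## 2 Preliminaries on Non-contrastive Learning

A *positive pair* $(X,X')$ consists of two views of one sample. An encoder $f=(f_1,\dots,f_m)$ is applied to both. The online branch passes $f(X)$ through the head. The target branch is $\mathsf{sg}[f(X')]$, where $\mathsf{sg}$ stops the gradient. Batch normalization, $\mathsf{BN}$, gives each output mean zero and variance one. This excludes constant outputs, but it allows *dimensional collapse*, in which the neurons are perfectly correlated.

Expand an activation as $\sigma=\sum_j\sigma_j\mathsf h_j$ in the orthonormal Hermite basis. Its *information exponent* [4] is the least $p\ge1$ with $\sigma_p\neq0$. Put $q(x)=\sum_j\sigma_j^2x^j$. For unit vectors $w,w'$ and $X\sim\mathcal N(0,I_d)$,
$$\mathbb E[\sigma(\langle w,X\rangle)\,\sigma(\langle w',X\rangle)]=q(\langle w,w'\rangle).$$

## 3 Problem Setup

**Assumption 3.1 (activation).** The function $\sigma$ is even or odd, and is $C^2$ with polynomially bounded derivatives. It has Gaussian mean zero, variance one, and information exponent $p\ge3$.

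**Definition 3.2 (data distribution and features).** Let $v_1,\dots,v_k\in\mathbb R^d$ be orthonormal, with strengths $\lambda_\ell\in(0,1]$. Each of $X,X'$ has law $\mathcal N(0,I_d)$, and for all unit $w,w'$,
$$\mathbb E[\sigma(\langle w,X\rangle)\,\sigma(\langle w',X'\rangle)]=\sum_\ell\lambda_\ell\, q(\langle w,v_\ell\rangle)\,q(\langle w',v_\ell\rangle).$$
The *features* are the orthonormal functions $\psi_\ell=\sigma(\langle v_\ell,\cdot\rangle)$.

Here are two examples.

- Let $\sigma=\mathsf h_p$ and $\sum_\ell\lambda_\ell=1$. Draw $\ell$ with probability $\lambda_\ell$. Form $X'$ by keeping the $v_\ell$-coordinate of $X$ and resampling the rest. The identity follows from $\mathbb E[\mathsf h_p(\langle w,X\rangle)\mid\langle v,X\rangle]=\langle w,v\rangle^p\,\mathsf h_p(\langle v,X\rangle)$.
- Let $\sigma$ be bounded, with $\|\sigma\|_\infty^2\sum_\ell\lambda_\ell\le1$. Give $(X,X')$ the density $1+\sum_\ell\lambda_\ell\psi_\ell(X)\psi_\ell(X')$ with respect to two independent Gaussians.

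**Notations.** Fix any $L\ge\max(m,k,\log d,1/\min_\ell\lambda_\ell)$, and let $\bar n=\min(m,k)$. The symbols $\widetilde O,\widetilde\Theta$ hide powers of $L$ whose exponents depend only on $\sigma$. The constant $C$ is sufficiently large and also depends only on $\sigma$.

### 3.1 Learner Network

The neurons are $f_i(X)=\sigma(\langle w_i,X\rangle)$ with $\|w_i\|=1$. The online outputs are $F_i=\sum_rE_{ir}f_r$, where $E_{ii}\equiv1$. We write $e_i$ for the off-diagonal part of row $i$.

### 3.2 Training Algorithm

Let $\mathcal L_i=\frac12\mathbb E\big(\mathsf{BN}[F_i(X)]-\mathsf{sg}[\mathsf{BN}[f_i(X')]]\big)^2$. We consider two losses:
$$\text{standard: }\ \sum_i\mathcal L_i,\qquad\qquad\text{rescaled: }\ \sum_i\mathsf{sg}\big[\sqrt{\operatorname{Var}F_i}\,\big]\,\mathcal L_i .$$
The first is the loss of [18]. We initialize $E=I$ and draw the $w_i$ independently and uniformly from the sphere. The $w_i$ follow spherical gradient flow at unit rate. The off-diagonal entries of $E$ follow gradient flow at rate $\kappa$.

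By Bessel's inequality, $\mathcal L_i\ge1-\max_\ell\lambda_\ell$. So $E=I$ with every neuron on the strongest feature is a global minimum of the standard loss.

## 4 Statements of Main Results

Recall that $\kappa_c=d^{1-p/2}$ and $H=(\kappa/\kappa_c)^{1/3}$.

**Theorem 4.1 (learning above the threshold).** Let $\Lambda=L^{C\bar n}$ for the standard loss and $\Lambda=L^C$ for the rescaled loss. Suppose that $\Lambda\le d$ and
$$\Lambda\kappa_c\le\kappa\le d/\Lambda .$$
With probability $1-O(1/L)$, after relabelling neurons and features, there are times $0=t_0<t_1<\dots<t_{\bar n}$ with the following properties.

- **(a) Distinct features.** For $n\le\bar n$ and $t\in[t_n,t_{\bar n}]$, we have $\min_\pm\|w_n\pm v_n\|\le d^{-1/2}$ and $\|e_n\|\le1/d$.
- **(b) No collapse.** For $i\ne j$ and $t\le t_{\bar n}$, we have $|\operatorname{Corr}(f_i(X),f_j(X))|=\widetilde O(d^{-p/2})$.
- **(c) Rise and fall.** For $2\le n\le\bar n$, we have $\max_{t\le t_n}\|e_n\|=\widetilde\Theta(H)$.
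- **(d) Timing.** We have $t_1=\widetilde\Theta(d^{p-1})$. For $n\ge2$, the gap $t_n-t_{n-1}$ is $\widetilde\Theta(Hd^{p-1})$ for the standard loss and $\widetilde\Theta(d^{p-1})$ for the rescaled loss.

If $m\le k$, then (a) and (b) also hold at all later times. The labelling is the function of the initialization given in Definition A.1.

Equal learning rates are allowed whenever $\Lambda\le\sqrt d$. For the standard loss with polylogarithmic $L$, this permits order $\log d/\log\log d$ learned features. For the rescaled loss it permits $m=k=d^{\Omega(1)}$.

For the converse, let $\ell(i)$ maximize $\lambda_\ell\langle w_i(0),v_\ell\rangle^{2p-2}$. These indices are independent across neurons.

**Theorem 4.2 (learning below the threshold).** Suppose that $L^C\le d$ and $0\le\kappa\le\kappa_c/L^C$. For either loss, with probability $1-O(1/L)$, we have $\|E-I\|_F\le1/L$ at all times. Moreover, from some time $\widetilde O(d^{p-1})$ on,
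$$\min_\pm\|w_i\pm v_{\ell(i)}\|\le d^{-1/2}\quad\text{for every }i.$$

The Cauchy law of a Gaussian ratio gives $\Pr[\ell(i)=\ell]\le(\lambda_\ell/\lambda_1)^{1/(2p-2)}$. A union bound yields the following.

**Corollary 4.3 (dimensional collapse).** In the setting of Theorem 4.2, all neurons learn $\pm v_1$ with probability at least $1-O(1/L)-m\sum_{\ell>1}(\lambda_\ell/\lambda_1)^{1/(2p-2)}$.

**Proposition 4.4 (minibatch training).** Both theorems hold on the time interval $[0,d^{3p}]$ for spherical SGD with steps $\eta\le d^{-C}$ and $\eta_E=\kappa\eta$, using fresh batches of size at least $d^C/\eta$. One step counts as time $\eta$.

**Remark 4.5 (fixed features).** Let $\Pi$ project onto a fixed $N$-dimensional subspace of Gaussian $L^2$. Let $v,v'$ be independent and uniform on the sphere. Cauchy–Schwarz for the Hilbert–Schmidt inner product gives
$$\mathbb E\|\Pi\,\sigma(\langle v,\cdot\rangle)\|^2\le\big(N\,\mathbb E\,q(\langle v,v'\rangle)^2\big)^{1/2}=O\big((N/d^p)^{1/2}\big).$$
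A fixed feature map therefore needs dimension $\Omega(d^p)$ to capture randomly oriented features. The trained encoder needs $k$ neurons.

## 5 The Three Phases of the Learning Process

Training proceeds in stages, one for each learned feature. This section describes a stage informally. The proofs are in the appendix. Let $\varepsilon=d^{-1/2}$, the size of a typical initial overlap.

### 5.1 Phase I: Substitution

Suppose that $w_1=v_1$. Write $b=\langle w_2,v_1\rangle$, $\tilde b=\langle w_2,v_2\rangle$ and $e=E_{21}$. For the standard loss, use the clock $d\tau=dt/\sqrt{1+e^2}$. To leading order,
$$\frac{de}{d\tau}=\frac{\kappa\lambda_1q(b)}{1+e^2},\qquad \frac{db}{d\tau}=\frac{q'(b)}{\kappa}\frac{de}{d\tau},\qquad\frac{d\tilde b}{d\tau}=\lambda_2q(\tilde b)q'(\tilde b).$$
By the third equation, $v_2$ is found at $\tau\approx\varepsilon^{2-2p}$. By the second, $b$ cannot double until $e\approx\kappa\varepsilon^{2-p}=H^3$. By the first, only $e+e^3/3\approx H^3$ is reached in the available time. So $b$ is frozen when $H\gg1$. The second equation depends on stop-gradient, since differentiating the target would add another force on $b$.

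With many neurons, each row of the head gives its neuron a different clock. The next feature goes to the winner of a race between these clocks.

### 5.2 Phase II: The Escape

Once the winner's overlap is well above $\varepsilon$, it reaches $1/2$ in a negligible fraction of the stage. With high probability the race has no near-ties, so all other overlaps are still small.

### 5.3 Phase III: The Fall of the Head

The winner now predicts its own target better than the borrowed neurons do, so its row returns to the identity. The rows of the waiting neurons then borrow the new feature as well.

## 6 Additional Related Work

Pokle et al. [11] study bad minima of non-contrastive objectives. Competition driven by small differences at initialization is central to feature learning theory [1]. Şimşek, Bendjeddou and Hsu [14] analyze independent neurons under a supervised correlation loss, which is the counterpart of our case $\kappa=0$. Our approximate conservation law is related to the balancedness identities of [7, 16].

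## 7 Conclusion and Discussion

In this model the head need not be optimal, or faster than the encoder. It only needs to move during the long search for a new feature, and the information exponent determines how much speed that takes.

The results have limits. The features must be representable by single neurons, and $p\ge3$. We do not treat $\kappa\ge d$ or sample-wise $\ell_2$ normalization. When $m>k$, we make no claim after the last feature is learned. For the standard loss, the bound on $\bar n$ comes from error growth in the race, and we do not know whether it is necessary.

---

# Appendix: The Proofs

## A Notations and Gradients

Put $D=\varepsilon^{2-2p}$ and $a=\sigma_p^2$. The function $q$ is $C^2$ on $[-1,1]$ and has nonnegative coefficients of one parity. Hence
$$a|x|^p\le|q(x)|\le|x|^p,\qquad |q'(x)|=\Theta(|x|^{p-1}),\qquad|q''(x)|=O(|x|^{p-2}).$$
Also $q(x)=ax^p(1+O(x^2))$ and $(qq')(x)=pa^2x^{2p-1}(1+O(x^2))$.

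Let $P_r=I-w_rw_r^\top$, and let $\Pi^\perp$ project onto $\operatorname{span}(v_1,\dots,v_k)^\perp$. Define
$$b_{i\ell}=\langle w_i,v_\ell\rangle,\quad x_{ij}=\langle w_i,w_j\rangle,\quad K_{ij}=q(x_{ij}),\quad C_{ij}=\sum_\ell\lambda_\ell q(b_{i\ell})q(b_{j\ell}),$$
$$U_i=(EKE^\top)_{ii},\qquad \nu_i=(EC)_{ii}/U_i,\qquad R_i^2=1+\|e_i\|^2 .$$

### A.1 Gradient Computation

We have $\mathcal L_i=1-(EC)_{ii}/\sqrt{U_i}$. Set $\alpha_i=U_i^{-1/2}$ for the standard loss and $\alpha_i=1$ for the rescaled loss. Differentiating with the targets fixed gives
$$\dot E_{ir}=\kappa\alpha_i\big(C_{ir}-\nu_i(EK)_{ir}\big)\qquad(r\ne i),\tag{A.1}$$
$$\dot w_r=\sum_i\alpha_iE_{ir}P_r\Big(\sum_\ell\lambda_\ell q(b_{i\ell})q'(b_{r\ell})v_\ell-\nu_i\sum_{s\ne r}E_{is}q'(x_{rs})w_s\Big).\tag{A.2}$$
We call the $i$-th summand the *force of row $i$* on neuron $r$. Its two sums are the *signal part* and the *normalization part*. Since $\sum_rE_{ir}(C_{ir}-\nu_i(EK)_{ir})=0$,
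$$R_i\dot R_i=\kappa\alpha_i\big(\nu_i(EK)_{ii}-C_{ii}\big).\tag{A.3}$$
The *clock* of neuron $i$ is $\tau_i=\int_0^t\alpha_i$. A prime on a variable of neuron $i$ or row $i$ denotes $d/d\tau_i$.

### A.2 Initialization and the Race

Write $w_i(0)=\tilde w_i/\|\tilde w_i\|$ with $\tilde w_i\sim\mathcal N(0,I_d)$. Let $g_{i\ell}=\langle\tilde w_i,v_\ell\rangle$, and define
$$Z_\ell(y)=\frac{|y|^{2-2p}}{(2p-2)pa^2\lambda_\ell}.$$

**Definition A.1 (the race).** Start with $z_{i\ell}=Z_\ell(g_{i\ell})$ and $h_i=\gamma_i=0$. In stage $n=1,\dots,\bar n$, apply these steps to the remaining neurons and features.

1. If $n=1$ or the loss is rescaled, set $S_i(y)=y$. Otherwise set $S_i(y)=\int_0^y(h_i^3+3\gamma_i\xi)^{1/3}d\xi$.
2. Let the *winner* $(j,r)$ minimize $S_i(z_{i\ell})$. Call the minimum $s_n$, and set $y_i=S_i^{-1}(s_n)$.
3. Subtract $y_i$ from every $z_{i\ell}$, and add $3\gamma_iy_i$ to $h_i^3$.
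4. For $i\ne j$, add $(a\lambda_r)^2Z_r^{-1}(z_{ir})^{2p}$ to $\gamma_i^2$. Remove $j$ and $r$.

**Lemma A.2 (properties at initialization).** With probability $1-O(1/L)$:

- **(a)** $L^{-3}\le|g_{i\ell}|\le L$ and $b_{i\ell}(0)=\varepsilon g_{i\ell}(1\pm L\varepsilon)$. Also $|\langle\Pi^\perp w_i(0),\Pi^\perp w_j(0)\rangle|\le L\varepsilon$ for $i\neq j$.
- **(b)** After step 3 of every stage, each remaining pair other than the winner has $z_{i\ell}\ge L^{-4}$.
- **(c)** For each $i$, the numbers $Z_\ell(g_{i\ell})$ are $L^{-4}$-separated.
- **(d)** For some $C_0=C_0(\sigma)$, the interval $[L^{-C_0},L^{C_0}]$ contains every $s_n$ and $y_i$, every nonzero $z_{i\ell}$, every $\gamma_i$ from the end of stage 1 on, and every $h_i$ from the end of stage 2 on.

*Proof.* Part (a) follows from Gaussian tail and small-ball bounds. The variables $Z_\ell(g_{i\ell})$ are independent and have densities bounded by a constant. This gives (c).

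For (b), fix $(i,\ell)$ and $n$. Suppose this pair takes part in stage $n$ and does not win it. The values of $y_i$ up to that stage are then the same as in the race started with $z_{i\ell}=\infty$. Their sum in that race is independent of $g_{i\ell}$. So the event $0\le z_{i\ell}<L^{-4}$ has probability $O(L^{-4})$. There are at most $L^3$ triples $(i,\ell,n)$.

For (d), parts (a) and (b) bound the $z_{i\ell}$ on both sides, and hence the $\gamma_i$. The sum of the $y_i$ over all stages is at most the largest initial $z$. This bounds $h_i$, $S_i'$ and $s_n$ above. The inequality $S_j(z)\ge\min(z,\gamma_j^{1/3}z^{4/3})$ for $n\ge2$, with $S_j(z)=z$ for $n=1$, bounds $s_n$ below. The lower bounds on $y_i$ and $h_i$ follow. ∎

We work on this event from now on.

### A.3 Minibatch Training

The proofs below use (A.1)–(A.3) through differential inequalities. They tolerate additive errors $\kappa d^{-10p}$ in (A.1) and $d^{-10p}$ in (A.2) up to time $d^{3p}$. Indeed, our inductions keep $U_i\ge1/2$ and $R_i\le d^p$. After a change of clock and integration, the errors are $O(d^{-5p})$, apart from the factor $\kappa$. This is far below every accuracy we need.

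In this region, the batch gradient is a locally $\mathrm{poly}(d)$-Lipschitz function of $\mathrm{poly}(d)$ empirical moments. Each moment has variance $\mathrm{poly}(d)$ divided by the batch size. The population vector field is also $\mathrm{poly}(d)$-Lipschitz. Apply Chebyshev's inequality and a union bound over the $d^{3p}/\eta$ steps. With probability $1-O(1/d)$, the interpolated iterates satisfy (A.1) and (A.2) within the stated errors. Proposition 4.4 therefore follows from the proofs of the two theorems.

## B The Induction Above the Threshold

Relabel so that $(n,n)$ wins stage $n$. Replacing $v_n$ by $-v_n$ leaves the model unchanged, so assume $g_{nn}>0$.

Choose constants $C_0\ll C_1\ll C_2\ll C$, and put $B=L^{C_1}$. For the standard loss let $\omega=L^{-C_2\bar n}$ and $G=1$. For the rescaled loss let $\omega=L^{-C_2}$ and $G=H$. Put $\delta=\omega^{4p}$. Since $p-2\ge p/3$, the hypotheses give
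$$\varepsilon\le\delta,\quad H\ge1/\delta,\quad\kappa\varepsilon^2=H^3\varepsilon^p\le\delta^3,\quad H\varepsilon^{p-2}\le\delta,\quad\kappa\varepsilon^pD=H^3.\tag{B.1}$$

**From here on, $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide powers of $L$.** Their exponents depend only on $\sigma$ and $C_1$, and never on the stage or on $C_2$.

Stage $n$ is the interval $[t_{n-1},t_n]$. Phase I ends when $b_{nn}=\varepsilon/\omega$. Phase II ends when $b_{nn}=1/2$, at which time neuron $n$ *arrives*. Phase III ends at the time $t_n$ specified in Lemma B.2, when neuron $n$ *retires*. Put
$$u_r=w_r-b_{rr}v_r\quad(r\le\bar n),\qquad\beta_i=\max\big(\varepsilon,\max_\ell|b_{i\ell}|\big).$$

**Induction B.1.** At each time in stage $n$:

- **(a)** $|b_{i\ell}|\le B\varepsilon$ unless $i=\ell\le n$, and $|x_{ij}|\le3B\varepsilon$ for $i\ne j$.
- **(b)** $R_i\le BH$ for all $i$, and $\tau_i\le BD$ for $i\ge n$.
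- **(c)** Let $i\ge n$ and $r\ne i$. If $r$ has not arrived, then $|E_{ir}|\le\delta^2$. If it has, then $E_{ir}\operatorname{sign}q(b_{ir}(0))\ge-\delta^2$.
- **(d)** If $i$ has not arrived, then $b_{i\ell}/b_{i\ell}(0)\ge1/2$ for all $\ell$.
- **(e)** For the standard loss and $n\ge2$, we have $R_i\ge H/B$ for $i>n$ during Phases II and III.

We assume these bounds up to the current time. Appendix E shows that they then hold with slack, so they persist by continuity.

### B.1 Some Useful Bounds for Gradients

By (a) and (b), $K=I+O(\varepsilon^p)$ and $U_i=R_i^2(1+O(\varepsilon^p))$. Moreover,
$$G/H\lesssim\alpha_i\lesssim\min(1,G/R_i),\qquad|\nu_i|R_i\lesssim\beta_i^p,\qquad C_{ii}\lesssim\beta_i^{2p},$$
and $|C_{ir}|\lesssim\varepsilon^p(\beta_i^p+\beta_r^p)$ for $r\ne i$. Thus (A.1) and (A.3) become
$$E_{ir}'=\kappa\big(C_{ir}-\nu_iE_{ir}+O(\varepsilon^p\beta_i^p)\big),\tag{B.2}$$
$$R_iR_i'=\kappa\big(\nu_i-C_{ii}+O(\varepsilon^p\beta_i^p)\big).\tag{B.3}$$
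The normalization part of the force of row $r$ on its own neuron is $O(\alpha_r\beta_r^p\varepsilon^{p-1})$. For $i\ne r$,
$$\|\text{force of row $i$ on neuron $r$}\|\lesssim\alpha_i|E_{ir}|\big(\beta_i^p\varepsilon^{p-1}+\varepsilon^p\beta_r^{p-1}\big)\lesssim G\varepsilon^{p-1}.\tag{B.4}$$

### B.2 Neurons That Have Arrived

**Lemma B.2.** After neuron $r$ arrives, $b_{rr}\ge1/2$, and $R_r$ decreases whenever $R_r\ge\sqrt2$. Within clock time $O(\varepsilon^{2-p}/H)$ there is a time $t_r$ from which
$$\|u_r\|\lesssim G\varepsilon^{p-1}\le\delta\varepsilon,\qquad\|e_r\|\lesssim G\varepsilon^{2p-2}.\tag{B.5}$$
The force of a retired row on any other neuron is $O(\delta\varepsilon^{2p-1})$ in that neuron's clock.

*Proof.* By (A.2) and (B.4),
$$w_r'=\lambda_r(qq')(b_{rr})P_rv_r+O(G\varepsilon^{p-1}/\alpha_r).$$
The error is $O(\delta\varepsilon)$, so $b_{rr}'>0$ at $b_{rr}=1/2$. For some $\rho\gtrsim1$ we obtain
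$$\|u_r\|'\le-\rho\|u_r\|+O(G\varepsilon^{p-1}/\alpha_r).\tag{B.6}$$

Next, $(EC)_{rr}=C_{rr}+O(H\varepsilon^p)\gtrsim1$, so $\nu_r\gtrsim R_r^{-2}$. For $i\ne r$, both $x_{ri}$ and $b_{ir}$ are $O(\varepsilon)$, and they differ by $O(\|u_r\|)$. Therefore
$$K_{ri}=q(b_{ir})+O(\varepsilon^{p-1}\|u_r\|),\qquad C_{ri}=\lambda_rq(b_{ir})+O(\varepsilon^{p-1}\|u_r\|).\tag{B.7}$$
Also $\nu_r=\lambda_r+O(\|u_r\|+\|e_r\|)$. The leading terms in (A.1) cancel, leaving
$$E_{ri}'/\kappa+\nu_rE_{ri}=O(\varepsilon^{p-1}\|u_r\|+\varepsilon^p\|e_r\|).$$
By (B.2) the same quantity is $O(\varepsilon^p)$. Since $R_r^2\varepsilon^p\lesssim\delta^3$, the damping absorbs $\varepsilon^p\|e_r\|$. Decreasing $\rho$ if needed,
$$\|e_r\|'\le\kappa\Big(-\rho\|e_r\|/R_r^2+O\big(\varepsilon^{p-1}\min(\varepsilon,\|u_r\|)\big)\Big).\tag{B.8}$$

While $\|e_r\|\ge1$, it decreases at rate $\gtrsim\kappa/H$. This lasts for clock time $O(H^2/\kappa)$. Afterwards $\alpha_r\gtrsim1$, so (B.6) gives the first bound in (B.5) after time $O(1)$. Then (B.8) gives the second after time $O(1/\kappa)$. Logarithms are absorbed because $L\ge\log d$. The total is $O(H^2/\kappa)=O(\varepsilon^{2-p}/H)$, and both bounds persist.

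Finally, by (B.4), a retired row exerts force $O(G\varepsilon^{3p-3})$. In any neuron's clock this is $O(H\varepsilon^{3p-3})=O(\delta\varepsilon^{2p-1})$. ∎

**Claim B.3 (signs).** If $r$ has arrived and $i$ has not, then $C_{ir}\operatorname{sign}q(b_{ir}(0))\gtrsim\varepsilon^p$. For every $i$, if $R_i^2\ge3$ then $\nu_i\ge0$.

*Proof.* The term $\ell=r$ of $C_{ir}$ has the stated sign and size, by (d). The other terms are $O(\varepsilon^{2p})$, except possibly when $\ell=i=n$. In that case $r$ is retired, and the term is $O((\delta\varepsilon)^p)$ by (B.5).

If $i$ has arrived, we already know that $\nu_i>0$. Otherwise $R_i^2\ge3$ gives an off-diagonal entry with $|E_{ir}|\ge m^{-1/2}$. By (c), $r$ has arrived and $E_{ir}C_{ir}\gtrsim\varepsilon^p$. Every other term of $(EC)_{ii}$ is at least $-O(\delta^2\varepsilon^p)$. ∎

## C Phase I: Substitution

Fix $i\ge n$. Let $c=(\lambda_rq(b_{ir}(t_{n-1})))_{r<n}$, and define
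$$\hat z_{i\ell}=Z_\ell(b_{i\ell}/\varepsilon),\quad\hat y_i=\frac{\tau_i(t)-\tau_i(t_{n-1})}{D},\quad\hat h_i=\frac{R_i(t_{n-1})}{H},\quad\hat\gamma_i=\frac{\|c\|}{\varepsilon^p}.$$

**Lemma C.1 (Phase I).** Throughout Phase I of stage $n$, for every $i\ge n$:

- **(a)** $\hat z_{i\ell}(t)=\hat z_{i\ell}(t_{n-1})-\hat y_i+O(\omega)$ for $\ell\ge n$.
- **(b)** The vector $\Pi^\perp w_i$ and the overlaps $b_{ir}$ with $r<n$ change by $O(\omega\varepsilon)$.
- **(c)** $(R_i/H)^3=\hat h_i^3+3\hat\gamma_i\hat y_i+O(\omega)$.

*Proof.* In this phase $\beta_j\le\varepsilon/\omega$ for all $j\ge n$. Retired rows move $w_i$ by $O(\delta\varepsilon)$ in total. By (B.4) and Induction B.1(b,c), the rows $j\ge n$ with $j\ne i$ move it by $O(\delta^2\omega^{-2p}\varepsilon)$.

In the force of row $i$, each of the following changes costs $O(\delta\omega^{-2p}\varepsilon^{2p-1})$ per unit of clock time:

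- dropping $P_i$;
- dropping the normalization terms with $s\ge n$;
- for $r<n$, replacing $q'(x_{ir})w_r$ by $q'(b_{ir})v_r$ and $\lambda_rq(b_{ir})$ by $C_{ir}$, using (B.5) and (B.7).

The coefficient of $v_r$ for $r<n$ is now $q'(b_{ir})(C_{ir}-\nu_iE_{ir})$. Using (B.2), we get
$$w_i'=\sum_{\ell\ge n}\lambda_\ell(qq')(b_{i\ell})v_\ell+\sum_{r<n}\frac{q'(b_{ir})}{\kappa}E_{ir}'\,v_r+\xi_i,\qquad\int\|\xi_i\|\,d\tau_i\lesssim\omega\varepsilon.\tag{C.1}$$

**Proof of (a).** Each $|b_{i\ell}|\gtrsim\varepsilon$, by Induction B.1(d). So (C.1) gives
$$\hat z_{i\ell}'=-(1+O(\varepsilon^2/\omega^2))/D+O(\|\xi_i\|/\varepsilon).$$
Integrating proves (a).

**Proof of (b).** The claim for $\Pi^\perp w_i$ is immediate from (C.1). For $r<n$, the overlap $b_{ir}$ keeps its sign and satisfies $\varepsilon\lesssim|b_{ir}|\lesssim\varepsilon$. Dividing its equation by $q'(b_{ir})$ gives the conservation law
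$$\int_{b_{ir}(t_{n-1})}^{b_{ir}(t)}\frac{db}{q'(b)}=\frac{E_{ir}(t)-E_{ir}(t_{n-1})}{\kappa}+O(\omega\varepsilon^{2-p}).$$
Since $H/\kappa=\varepsilon^{2-p}/H^2$, the right side is $O(\omega\varepsilon^{2-p})$. The integrand has constant sign and size $\gtrsim\varepsilon^{1-p}$. This proves (b).

**Proof of (c).** If $n=1$, then $\hat\gamma_i=0$ and $R_i\le2$ by Induction B.1(c), which suffices. Let $n\ge2$, so that $\|c\|\gtrsim\varepsilon^p$. Put
$$\varphi=\sum_{r<n}E_{ir}c_r/\|c\|,\qquad\chi=\varphi/R_i\in[-1,1].$$
By (b) and (B.7), $C_{ir}=c_r+O(\omega\varepsilon^p)$ for $r<n$. The other entries of row $i$ of $C$ are $O((\varepsilon/\omega)^{2p})$, and $H(\varepsilon/\omega)^{2p}\le\omega\varepsilon^p$. Hence $R_i\nu_i=\|c\|\chi+O(\omega\varepsilon^p)$. Equations (B.2) and (B.3) give
$$(R_i^3)'=3\kappa\big(\|c\|\chi+O(\omega\varepsilon^p)\big),\qquad\varphi'=\kappa\big(\|c\|(1-\chi^2)+O(\omega\varepsilon^p)\big).$$

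If $R_i^2\le3$, then $|\chi|\le\sqrt{2/3}$. Otherwise Claim B.3 gives $\chi\ge-O(\omega)$. In both cases $1-\chi\le10(1-\chi^2)$. Since $|\varphi|\lesssim H$, integrating the equation for $\varphi$ yields
$$\int\kappa\|c\|(1-\chi)\,d\tau_i\lesssim H+\omega H^3\lesssim\omega H^3.$$
We may therefore replace $\chi$ by $1$ when integrating the equation for $R_i^3$. ∎

## D Phases II and III: The Escape and the Fall

**Lemma D.1.** Over Phases II and III of stage $n$:

- **(a)** Each $\tau_i$ with $i\ge n$ grows by $O(\omega D)$, and $\int\beta_n^p\,d\tau_n\lesssim\omega\varepsilon^{2-p}$. During Phase II, $\alpha_i\lesssim\alpha_n$ for $i>n$.
- **(b)** For $i>n$, $w_i$ changes by $O(\omega\varepsilon)$ and $R_i^3$ changes by $O(\omega H^3)$.
- **(c)** $u_n(t)=\vartheta(t)u_n^\circ+O(\omega\varepsilon)$, where $u_n^\circ$ is its value at the start of Phase II and $\vartheta(t)\in[0,1]$.
- **(d)** $R_n^3$ grows by at most $O(\omega H^3)$.

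*Proof.* **(a)** The bound $\alpha_i\lesssim\alpha_n$ is trivial for the rescaled loss. For the standard loss it follows from Induction B.1(c) if $n=1$, and from B.1(b,e) if $n\ge2$.

Write $\beta=\beta_n=b_{nn}$. In Phase II,
$$\beta'=\lambda_n(qq')(\beta)(1-\beta^2)+O(\delta\beta^{2p-1}).$$
Indeed, the other terms of row $n$ contribute $O(\beta^p\varepsilon^p)$. This is because $\langle P_nv_\ell,v_n\rangle$ and $\langle P_nw_s,v_n\rangle$ are $O(\varepsilon)$ for $\ell,s\ne n$. Rows $i>n$ contribute $O(\delta^2\varepsilon^p\beta^{p-1})$, and retired rows contribute $O(\delta\varepsilon^{2p-1})$.

Hence $\beta'\gtrsim\beta^{2p-1}$, and
$$\int_{\rm II}\beta^j\,d\tau_n\lesssim(\varepsilon/\omega)^{j+2-2p}\le\omega\varepsilon^{j+2-2p}\qquad(0\le j\le p).\tag{D.1}$$
By Lemma B.2, Phase III takes $\tau_n$-time $O(\varepsilon^{2-p}/H)$, and therefore real time $O(\varepsilon^{2-p}/G)$. Together with $\alpha_i\lesssim1$, this proves (a).

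**(b)** Each row $j>n$, including $j=i$, exerts force $O(\alpha_j\varepsilon^{2p-1})$ on neuron $i$. Row $n$ exerts force $O(\alpha_n\delta^2\beta^p\varepsilon^{p-1})$. By (a), these integrate to $O(\omega\varepsilon)$. Retired rows contribute $O(\delta\varepsilon)$. Finally, (B.3) gives $|(R_i^3)'|\lesssim\kappa\varepsilon^p$, which integrates to $O(\omega H^3)$.

**(c)** We have $u_n'=-\lambda_n\beta(qq')(\beta)u_n+\xi$, where $\xi$ collects all other terms. It suffices to show that $\int\|\xi\|\,d\tau_n\lesssim\omega\varepsilon$.

- Row $n$ contributes $O(\varepsilon^{p-1}\int\beta^pd\tau_n)=O(\omega\varepsilon)$.
- Retired rows contribute $O(\delta\varepsilon)$.
- In Phase II, rows $i>n$ contribute $O(\delta^2\varepsilon^p\int\beta^{p-1}d\tau_n)=O(\omega\varepsilon)$, by (D.1).
- In Phase III, these rows exert force $O(G\varepsilon^p)$ for real time $O(\varepsilon^{2-p}/G)$. They contribute $O(\varepsilon^2)$.

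**(d)** Since $U_n\ge1-O(\varepsilon^p)$, we have $\nu_n-C_{nn}\le O(\varepsilon^p\beta^p+\varepsilon^p/R_n)$. Then (B.3) gives $(R_n^3)'\le O(\kappa\varepsilon^p+\kappa H\varepsilon^p\beta^p)$. By (a), the integral is $O(\omega H^3+H\kappa\varepsilon^2)=O(\omega H^3)$. ∎

## E Closing the Induction

### E.1 The Entries of the Head

We first improve Induction B.1(c). Fix $i\ge n$ and $r\ne i$. Any neuron $j$ has $\beta_j\le\varepsilon/\omega$ before its own Phase II. So Induction B.1(b) and Lemma D.1(a) give
$$\kappa\varepsilon^p\int_0^t\alpha_i\Big(\beta_i^p+\beta_r^p\,\mathbf 1\{r\text{ has not arrived}\}\Big)\lesssim\kappa\varepsilon^2\omega^{-p}\le\omega\delta^2.\tag{E.1}$$

The damping coefficient $\nu_i$ in (B.2) may be negative, so we bound its integral. Let $Y=\min(R_i^2,3)/2\in[1/2,3/2]$. Almost everywhere,
$$Y'\le\kappa\nu_i+O(\kappa\varepsilon^p\beta_i^p).$$
This follows from (B.3) when $R_i^2<3$, and from Claim B.3 otherwise. By (E.1), $\int\kappa\nu_i\,d\tau_i\ge-2$ over every time interval. Hence the integrating factor in (B.2) is at most $\exp(2)$.

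Recall that $E_{ir}(0)=0$. Before $r$ arrives, the forcing in (B.2) is $O(\kappa\varepsilon^p(\beta_i^p+\beta_r^p))$. So $|E_{ir}|\lesssim\omega\delta^2$.

After $r$ arrives, $C_{ir}$ has the favourable sign until $i$ arrives, by Claim B.3. From then on it is $O(\varepsilon^p\beta_i^p)$. Thus (E.1) also bounds all forcing of the unfavourable sign, and $E_{ir}\operatorname{sign}q(b_{ir}(0))\ge-O(\omega\delta^2)$.

### E.2 The Network Follows the Race

Compare $\hat z_{i\ell}(t_{n-1})$, $\hat h_i^3$ and $\hat\gamma_i$, for $i,\ell\ge n$, with $z_{i\ell}$, $h_i^3$ and $\gamma_i$ at the start of stage $n$ of the race. Let $\Delta_n$ be $\omega$ plus the largest difference. Lemma A.2(a) gives $\Delta_1\lesssim\omega$.

**Standard loss.** Let $\hat s=(t-t_{n-1})/(DH)$ if $n\ge2$, and $\hat s=t/D$ if $n=1$. We claim that throughout Phase I,
$$\hat s=S_i(\hat y_i)+O(\Delta_n)\qquad\text{for every }i\ge n.\tag{E.2}$$
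For $n=1$, this holds because $\alpha_i=1+O(\delta)$. For $n\ge2$, we have $dt=R_i(1+O(\varepsilon^p))\,d\tau_i$. Lemma C.1(c) gives
$$\big|R_i/H-(h_i^3+3\gamma_i\hat y_i)^{1/3}\big|\lesssim\frac{\Delta_n}{(3\gamma_i\hat y_i)^{2/3}}.$$
The right side is integrable at $\hat y_i=0$, which proves (E.2).

The quantity $\hat z_{nn}$ is positive during Phase I and is $O(\omega)$ at its end. By Lemma C.1(a), $\hat y_n\le z_{nn}+O(\Delta_n)$, with equality up to $O(\Delta_n)$ at the end. In particular the phase does end. By (E.2), $S_i(\hat y_i)\le s_n+O(\Delta_n)$, again with approximate equality at the end.

The function $S_i$ is increasing and convex, with $S_i(0)=0$. Therefore
$$|S_i(y)-s_n|\ge(s_n/y_i)\,|y-y_i|\gtrsim|y-y_i|.$$
So $\hat y_i\le y_i+O(\Delta_n)$ during Phase I, and $\hat y_i=y_i+O(\Delta_n)$ at its end.

Lemmas C.1 and D.1(b) now reproduce step 3 of the race with error $O(\Delta_n)$. They also reproduce step 4, because for $i>n$
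$$|\lambda_nq(b_{in})|/\varepsilon^p=a\lambda_nZ_n^{-1}(\hat z_{in})^p+O(\omega),$$
and $(Z_n^{-1})^p$ has Lipschitz constant $O(1)$ on $[L^{-4}/2,\infty)$. Thus $\Delta_{n+1}\lesssim\Delta_n$. For $C_2$ large, $\Delta_n\le\sqrt\omega$ for all $n\le\bar n$.

**Rescaled loss.** All clocks equal $t$. Summing Lemmas C.1(a) and D.1(a,b) over at most $L$ stages gives
$$\hat z_{i\ell}(t)=Z_\ell(g_{i\ell})-t/D+O(\omega)$$
for the pairs still in the race. So stage $n$ ends at $t/D=Z_n(g_{nn})+O(\omega)$. The errors in $\hat\gamma_i$ and $\hat h_i^3$ do not feed back into $\hat z$, and they accumulate additively. Hence $\Delta_n\lesssim\omega$ for all $n$.

### E.3 Proof of Theorem 4.1

By Lemma A.2(b) and Section E.2, each losing pair has $\hat z_{i\ell}\ge L^{-4}/2$ during Phase I. For every pair in the race, $\hat z_{i\ell}$ exceeds its initial value by at most $O(\omega)$. So, for $C_1$ large, the losing overlaps satisfy $|b_{i\ell}|\le B\varepsilon/4$, and all overlaps in the race satisfy $b_{i\ell}/b_{i\ell}(0)\ge0.9$.

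Until neuron $i$ enters its own Phase II, all other changes to its overlaps total $O(\omega\varepsilon)$, by Lemmas C.1(b) and D.1(b). Lemma D.1(c) then multiplies the overlaps with $\ell\ne i$ by $\vartheta\le1$. Before arrival, $\|u_i\|\ge\sqrt3/2$, so $\vartheta\ge0.8$. After retirement, (B.5) applies. This improves Induction B.1(d) and the first half of (a).

The same lemmas give $\Pi^\perp w_i=\vartheta_i\Pi^\perp w_i(0)+O(\omega\varepsilon)$ with $\vartheta_i\in[0,1]$. Hence
$$|x_{ij}|\le2B\varepsilon+kB^2\varepsilon^2+L\varepsilon+O(\omega\varepsilon)<3B\varepsilon,$$
which completes (a).

Parts (b) and (e) follow with slack from Section E.2 and Lemmas A.2(d), B.2, C.1(c) and D.1. Here we use that $C_1$ is large compared with $C_0$. Part (c) was improved in Section E.1. So the induction holds through all $\bar n$ stages.

Theorem 4.1(a) is now (B.5). Part (b) follows from $\operatorname{Corr}(f_i,f_j)=q(x_{ij})$. At the end of Phase I of stage $n\ge2$, we have $(R_n/H)^3=h_n^3+O(\sqrt\omega)$, with $h_n$ taken after step 3. With Lemma A.2(d) and Induction B.1(b), this gives (c). Part (d) follows from Section E.2, the bounds on $s_n$, and Lemma D.1(a).

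If $m\le k$, every neuron is retired at time $t_{\bar n}$. Lemma B.2 uses only Induction B.1(a) and the bound on $R_i$. Both follow with slack from (B.5), so the conclusions persist forever. ∎

## F Learning Below the Threshold

We prove Theorem 4.2. Take $\omega=L^{-C_2}$ and $\delta=\omega^{4p}$. Now $\varepsilon\le\delta$ and $\kappa\varepsilon^{2-p}\le\delta^3$, so $\kappa\le\delta^3\varepsilon$.

In this appendix, $\beta_i=|b_{i,\ell(i)}|$, and $u_i$ is the part of $w_i$ orthogonal to $v_{\ell(i)}$. Neuron $i$ *arrives* when $\beta_i=1/2$. Let $A_i=\beta_i^{2p-1}$ before arrival and $A_i=\|u_i\|$ afterwards. Put $A=\sum_iA_i$.

**Induction F.1.**

- **(a)** $\|e_i\|\le\delta^2$ and $\beta_i\ge\beta_i(0)/2$. Also $|b_{i\ell}|\le B\varepsilon+\omega\beta_i$ for $\ell\ne\ell(i)$.
- **(b)** If $r$ has not arrived and $i\ne r$, then $|E_{ir}|\le\delta\beta_r^p$ and $|x_{ir}|\le\beta_r/\omega$.

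These bounds hold with slack initially. They imply $U_i,\alpha_i=1+O(\delta^2)$, as well as $\varepsilon+|b_{i\ell}|\lesssim\beta_i$ and $|\nu_i|\lesssim\beta_i^p$. We improve each of them.

**Step 1: the neurons decouple.** Write (A.2) as
$$\dot w_r=\sum_\ell\lambda_\ell(qq')(b_{r\ell})v_\ell-M_rw_r+\xi_r,\qquad M_r=\sum_\ell\lambda_\ell b_{r\ell}(qq')(b_{r\ell})\ge0.\tag{F.1}$$
The error $\xi_r$ is a combination of the vectors $P_rv_\ell$ and $P_rw_s$. Its coefficients obey three bounds.

1. Before $r$ arrives, all are $O(\omega^3A_r)$, by Induction F.1.
2. After $r$ arrives, all are $O(\delta^2)$, because each contains $\alpha_r-1$ or an off-diagonal entry of $E$.
3. If $s$ has not arrived, the coefficient of $P_rw_s$ is $O(\omega^3A_s)$. Indeed, $|E_{ir}\nu_iE_{is}|\lesssim\delta\beta_s^p$ for every $i$, and $|q'(x_{rs})|\lesssim(\beta_s/\omega)^{p-1}$.

If $r$ has arrived, then $|q'(b_{r\ell})|\,\|P_rv_\ell\|\lesssim\|u_r\|$. If $s$ has also arrived, then $|q'(x_{rs})|\,\|P_rw_s\|\lesssim\|u_r\|+\|u_s\|$. To see this, bound the second factor when $\ell(r)=\ell(s)$ and the first factor otherwise.

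Consequently $\|\xi_r\|\lesssim\omega^3A_r$ before arrival, and $\|\xi_r\|\lesssim\omega^3A$ afterwards.

**Step 2: each neuron learns its own feature.** Before arrival, (F.1) gives $\dot\beta_r\gtrsim\beta_r^{2p-1}$. So $\beta_r$ increases and the neuron arrives by time $O(D)$. Up to arrival,
$$\int\beta_r^p\,dt\lesssim\varepsilon^{2-p},\qquad\int_0^tA_r\lesssim\beta_r(t).\tag{F.2}$$
After arrival, $\beta_r$ cannot fall below $1/2$, and for some $\rho\gtrsim1$,
$$\tfrac{d}{dt}\|u_r\|\le-\rho\|u_r\|+O(\omega^3A).\tag{F.3}$$
Integrate, sum over $r$, and use (F.2). This gives $\int A\,dt\lesssim1$.

Now let $\ell\ne\ell(r)$. While $\beta_r\le\varepsilon/\omega$, the last two terms of (F.1) change each overlap by $O(\omega^2\varepsilon)$ in total. As in Lemma C.1(a), every $Z_j(b_{rj}/\varepsilon)$ equals $Z_j(g_{rj})-t/D+O(\omega)$. Lemma A.2(c) then gives $|b_{r\ell}|\le B\varepsilon/2$.

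Once $\beta_r\ge\varepsilon/\omega$, the induction gives $|b_{r\ell}|\lesssim\omega\beta_r$. So $|b_{r\ell}|$ grows at rate $O(\omega^2A_r)$ before arrival and $O(\omega^2A)$ afterwards. Thus $|b_{r\ell}|\le B\varepsilon/2+O(\omega^2\beta_r)$ at all times.

**Step 3: the rows of the head stay small.** Work in Gaussian $L^2$. Let $\hat f_i=\sum_\ell\lambda_\ell q(b_{i\ell})\psi_\ell$, so that $C_{ir}=\langle\hat f_i,f_r\rangle$. Let $f_i^\perp$ be the part of $f_i$ orthogonal to $F_i$. Equation (A.3) reads
$$R_i\dot R_i=-\kappa\alpha_i\langle\hat f_i,f_i^\perp\rangle.$$
We have $\langle f_i,f_i^\perp\rangle\ge0$ and $\|f_i^\perp\|\le\|f_i-F_i\|\lesssim\|e_i\|$. Therefore, for every $\mu\ge0$,
$$\tfrac d{dt}\|e_i\|\le O\big(\kappa\|\hat f_i-\mu f_i\|\big).$$
Before arrival take $\mu=0$, which gives $O(\kappa\beta_i^p)$. Afterwards take $\mu=\lambda_{\ell(i)}$, which gives $O(\kappa\|u_i\|)$. By Step 2, $\|e_i\|\lesssim\kappa\varepsilon^{2-p}\le\delta^3$. With Step 2, this improves Induction F.1(a).

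**Step 4: neurons that have not arrived.** Suppose $r$ has not arrived, and let $i\ne r$. Put $\bar\beta=\beta_r/\omega$, which is increasing.

Before $i$ arrives, $|\dot E_{ir}|\lesssim\kappa\beta_i^p\bar\beta^p$. By (F.2), this contributes $O(\delta^3\bar\beta^p)$.

After $i$ arrives, $\nu_i\gtrsim1$ and $\nu_i=\lambda_{\ell(i)}+O(\|u_i\|+\delta^2)$. Expanding $C_{ir}$ and $K_{ir}$ around $w_i=\pm v_{\ell(i)}$, as in (B.7), gives
$$\dot E_{ir}=\kappa\alpha_i\big(-\nu_iE_{ir}+O(\|u_i\|\bar\beta^{p-1})+O(\delta^2\bar\beta^p)\big).$$
The first error contributes $O(\kappa\bar\beta^{p-1})=O(\delta^3\bar\beta^p)$, because $\int A\,dt\lesssim1$ and $\kappa\le\delta^3\varepsilon$. The second contributes $O(\delta^2\bar\beta^p)$, because of the damping. Hence $|E_{ir}|\lesssim\omega\delta\beta_r^p$.

Finally, consider $\dot x_{ir}=\langle\dot w_r,w_i\rangle+\langle w_r,\dot w_i\rangle$. The first term is $O(A_r)$. The inner products of $w_r$ with $P_iv_\ell$, and with $P_iw_s$ for $s\ne r$, are $O(\beta_r/\omega)$. The three coefficient bounds of Step 1 therefore give
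$$\dot x_{ir}=-M_ix_{ir}+\begin{cases}O(A_r+\beta_rA_i)&\text{before $i$ arrives},\\ O(\beta_r)&\text{afterwards}.\end{cases}$$
In the second case $M_i\gtrsim1$. Use (F.2), the monotonicity of $\beta_r$, and $|x_{ir}(0)|\lesssim\varepsilon$. We obtain $|x_{ir}|\lesssim\beta_r$, which improves Induction F.1(b).

The induction therefore holds for all time, and $\|E-I\|_F\le\sqrt m\,\delta^2\le1/L$. Once every neuron has arrived, summing (F.3) shows that $\sum_r\|u_r\|$ decays exponentially at rate $\gtrsim1$. This proves Theorem 4.2. ∎
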